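\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\E}{\mathbb E}
\newcommand{\EQ}{\mathbb E_{\mathbb Q}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cO}{\mathcal O}
\newcommand{\cT}{\mathcal T}
\newcommand{\cV}{\mathcal V}

\title{Near-optimal finite-round feedback for observable costs\\ on quantum lattices via block filters}
\author{Claude}
\date{Autonomous unpublished manuscript}

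\begin{document}
\maketitle

\begin{abstract}
We study continuously monitored quantum spin systems on cubic lattices of any dimension, with bounded on-site controls and translation-invariant nearest-neighbor interactions of any strength. The objective is to minimize a local cost per site over a finite horizon, using a fixed number of feedback rounds. We assume that the cost is observable and that the initial state obeys an area law, as product states and Gibbs states do. We prove that the cost of the best centralized controller is attained, within any prescribed accuracy, by a controller made of non-communicating blocks whose size does not depend on the size of the lattice. Its filters have total dimension linear in the number of sites. No mixing or weak-coupling condition is needed, but the proof gives no practical bound on the block size. For lattices of angular momentum systems, every population cost is observable, and so is every local cost unless the free frequency lies in a finite set. An example shows that observability cannot be dropped.
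\end{abstract}

\section{Introduction}
Measurement-based feedback is one of the main tools for steering open quantum systems. Its theory rests on the quantum filter, which gives the state conditioned on the measurement record \cite{Belavkin,BvHJ,BG}. By the separation principle, an optimal controller may be sought as a function of this state \cite{BvH}. For $n$ systems with $N$ levels each, however, the filter has $N^{2n}-1$ real coordinates. It cannot be propagated in real time beyond very small $n$.

Projection filters address this problem by confining the estimate to a small family of states \cite{vHM,Gao}. Amini, Mason and Ramadan \cite{AMR} placed such a filter inside the feedback loop. They studied the stabilization of an eigenstate of one angular momentum system under quantum non-demolition (QND) measurement, using $N-1$ parameters. Other reduced filters for QND stabilization appear in \cite{CSR,LA,LD}, an output-based cooling scheme in \cite{FT}, and exact reductions in \cite{GPT}. Two questions remain. Can the reduction reach a size proportional to the number of interacting subsystems? And how much performance is lost in comparison with the best use of the exact filter?

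Several neighboring problems are understood. Mean-field quantum systems reduce to a one-particle filter \cite{Kol,Guo}. For linear-quadratic networks, optimal gains decay in space and local controllers are nearly optimal \cite{BPD,Shin}. For classical hidden Markov fields, block filters are accurate under mixing conditions \cite{BK,RvH}. The closest work in spirit is that of El Alaoui and Montanari \cite{EAM}. They showed that static classical estimation on amenable graphs is solved by local algorithms when a small fraction of the hidden labels is revealed.

These results do not cover the control of a strongly interacting quantum lattice, and a Lieb--Robinson bound does not settle it. A centralized controller is not confined to a light cone: global feedback can create long-range entanglement in constant depth \cite{PSC}. Conditioning can produce long-range order \cite{RvH2,Zhu}, so distant records may carry useful information about a given site. Finally, no labels are revealed. Any additional information has to be obtained with the available controls and detectors, and obtaining it disturbs the system.

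In this paper we show that optimal feedback can nevertheless be localized. We fix a translation-invariant model on $\mathbb Z^d$, a finite horizon, a number $K$ of feedback rounds and an observable local cost. The initial state is assumed to obey an area law. Theorem~\ref{thm:main} provides, for every $\varepsilon>0$, a $K$-round controller with blocks of bounded size whose cost per site is within $\varepsilon$ of the optimum over all centralized $K$-round controllers. It uses the same actuators and detectors, and its filters have $O(n)$ coordinates in total. To our knowledge, this is the first such guarantee for interacting quantum lattices in arbitrary dimension.

The design has three ingredients. A block filter with artificial noise on its faces loses an amount of information proportional to the area of these faces. Short control pulses at a sparse random set of sites recover the part of that information which matters for the next decision. A backward induction, with larger blocks for earlier decisions, then replaces the centralized decisions one at a time. The second step adapts the conditioning argument of \cite{Mon,BH,EAM}. The block size depends on the model, the cost, the horizon, $K$, $\varepsilon$ and the area-law constant, and we do not estimate it.

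Section~\ref{sec:problem} describes the control problem, and Section~\ref{sec:filter} introduces the block filter. Section~\ref{sec:main} gives the assumptions and the main theorem. In Section~\ref{sec:design} we construct the feedback and prove the theorem. Section~\ref{sec:examples} treats angular momentum systems and an unobservable cost, and Section~\ref{sec:conclusion} concludes. Three auxiliary lemmas are proved in the appendices.

\medskip
\noindent{\bf Notation.} We write $\|\cdot\|$ for the operator norm, or its essential supremum for a random operator. The adjoint of a matrix is $A^\dagger$, and the dual of a superoperator with respect to the trace is $\cL^*$. The marginal of a state $\rho$ on a set $B$ of sites is $\rho^B$. The relative entropy is $D(\rho\|\sigma)=\Tr\rho(\log\rho-\log\sigma)$. We use the following standard facts \cite{OP}: $D$ does not increase under channels, including those with a classical output, and $\sum_BD(\rho^B\|\sigma^B)\le D(\rho\|\bigotimes_B\sigma^B)$ for any partition of the sites.

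\section{Problem Description}\label{sec:problem}
Each site of $\mathbb Z^d$ carries an $N$-level system. It has a free Hamiltonian $H_0$, control Hamiltonians $H_1,\dots,H_p$, and finitely many coupling operators $L_a$, monitored by homodyne detection with efficiencies $\eta_a\in[0,1]$. An index $x$ denotes the copy at site $x$. Each nearest-neighbor edge $e$ carries a Hermitian interaction $h_e$ that depends only on the direction of $e$. We fix $g>0$ with $\|h_e\|\le g$, and call these data the \emph{model}. Finite-range and periodic interactions reduce to this case by grouping sites.

Let $\cA$ be the algebra of operators that act on finitely many sites. For $A\in\cA$, set
\begin{equation}\label{eq:letters}
\begin{gathered}
\cL A=\sum_x i[H_{0,x},A]+\sum_e i[h_e,A]
+\sum_{x,a}\Big(L_{a,x}^\dagger AL_{a,x}-\tfrac12L_{a,x}^\dagger L_{a,x}A-\tfrac12AL_{a,x}^\dagger L_{a,x}\Big),\\
\cK_{x,b}A=i[H_{b,x},A],\qquad \cM_{x,a}A=\sqrt{\eta_a}\,(L_{a,x}^\dagger A+AL_{a,x}).
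\end{gathered}
\end{equation}
Only finitely many terms of $\cL A$ are nonzero. For a finite set $R$, the generator $\cL_R$ of the \emph{isolated} system on $R$ retains the terms contained in $R$.

The system to be controlled lives on $\Lambda=\{0,\dots,M-1\}^d$, and $n=M^d$. We use a reference probability $\mathbb Q$ under which the records $Y_{x,a}$ are independent Wiener processes. The controller may also use random seeds, independent of the records under $\mathbb Q$. Let $\mathcal Y_t$ be generated by the seeds and the records up to time $t$. The inputs $u_{x,b}$ are progressively measurable and take values in $[-1,1]$. The unnormalized state solves the Zakai equation
\begin{equation}\label{eq:zakai}
d\check\rho_t=\Big(\cL_\Lambda^*+\sum_{x,b}u_{x,b}(t)\cK_{x,b}^*\Big)\check\rho_t\,dt+\sum_{x,a}\cM_{x,a}^*\check\rho_t\,dY_{x,a}(t),\qquad \check\rho_0=\rho_0 .
\end{equation}
Its flow $\Phi_{t,s}$ is invertible and completely positive, and $\Tr\check\rho_t$ is a martingale \cite{BG}. On the horizon $[0,T]$, the physical probability is $\Tr(\check\rho_T)\,d\mathbb Q$, with expectation $\E$. The exact filter is $\rho_t=\check\rho_t/\Tr\check\rho_t$.

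Let $F,F'\in\cA$ be Hermitian, normalized by $T\|F\|+\|F'\|\le1$, and let $F_x,F'_x$ be their translates by $x$. The cost per site is
\begin{equation}\label{eq:cost}
\cJ(u)=\frac1n\sum_x\E\Big[\int_0^T\Tr(\rho_tF_x)\,dt+\Tr(\rho_TF'_x)\Big].
\end{equation}
The sum runs over those $x\in\Lambda$ for which $F_x$ and $F'_x$ are supported in $\Lambda$.

Partition $\mathbb Z^d$ into the cubes $\ell y+\{0,\dots,\ell-1\}^d$, $y\in\mathbb Z^d$. Their nonempty intersections with $\Lambda$ are the \emph{$\ell$-blocks}. A block is \emph{complete} if it is a whole cube.

\begin{definition}
A \emph{schedule} is a deterministic sequence $\mathbf t$ with $0=t_0\le t_1\le\dots\le t_K\le t_{K+1}=T$. A controller \emph{has schedule $\mathbf t$} if its input on $[t_k,t_{k+1})$ is $\mathcal Y_{t_k}$-measurable for every $k$. It is then called a \emph{$K$-round controller}. We denote by $V_K$ the infimum of $\cJ$ over all $K$-round controllers. A controller has \emph{range $\ell$} if the input in each $\ell$-block depends only on the records of that block and on its own independent seed.
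\end{definition}

A $K$-round controller may read all the records, compute the exact filter and apply arbitrary waveforms between its decisions. If $K\ge T/\delta$, the class contains every sampled-data controller with period $\delta$ and every continuous-time controller with delay $\delta$.

We shall also use the Heisenberg picture. Consider the isolated system on $R$, started at time $s$, with a feedback that depends on seeds and on the record increments after $s$. Let $X$ be a bounded random operator determined by these data up to time $t$. We put
\[
\cT^R_{s,t}X=\EQ[\Phi_{t,s}^*X].
\]
Then $\E\Tr(\rho_tX)=\Tr(\rho_s\cT^R_{s,t}X)$ for every deterministic starting state $\rho_s$, and $\|\cT^R_{s,t}X\|\le\|X\|$.

\section{Block filter}\label{sec:filter}
We approximate the exact filter by a product of states on the $\ell$-blocks. An edge is \emph{cut} if it joins two different blocks. There are at most $dn/\ell$ cut edges. In place of the orthogonal projection used in \cite{vHM,Gao,AMR}, we delete the cut interactions and add depolarizing noise at their endpoints.

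Let $\mathcal E_x\sigma=N^{-1}I_x\otimes\Tr_x\sigma$ and $\gamma=Ng$, and let $n_x$ be the number of cut edges at $x$. The \emph{filter of the block $B$} is $\sigma^B_t=\check\sigma^B_t/\Tr\check\sigma^B_t$, where
\begin{equation}\label{eq:block}
\begin{aligned}
d\check\sigma^B_t={}&\Big(\cL_B^*+\sum_{x\in B,\,b}u_{x,b}(t)\cK_{x,b}^*+\gamma\sum_{x\in B}n_x(\mathcal E_x-\mathrm{id})\Big)\check\sigma^B_t\,dt\\
&+\sum_{x\in B,\,a}\cM_{x,a}^*\check\sigma^B_t\,dY_{x,a}(t),
\qquad\check\sigma^B_0=\tfrac12\big(\rho_0^B+N^{-|B|}I\big).
\end{aligned}
\end{equation}
In defining $n_x$ we also count the edges that leave $\Lambda$, so that all complete blocks have the same equation. The noise is part of the filter only and is not applied to the system.

The next estimate bounds the information lost by the block filters. Relative entropy has been used for approximate filters in \cite{BK,Tsang}, and the form of the bound is that of the dynamical area law in \cite{VAMV}.

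\begin{proposition}\label{prop:entropy}
For every input, every $\ell\le M$ and every $t\le T$,
\[
\sum_B\E\,D(\rho_t^B\|\sigma_t^B)\le D\Big(\rho_0\Big\|\bigotimes_B\rho_0^B\Big)+\big(2^d\log2+6d\gamma T\big)\frac n\ell .
\]
\end{proposition}

\begin{proof}
For $\beta>0$, the derivative of the logarithm at $\beta$ is the positive map
$\mathcal D_\beta(A)=\int_0^\infty(\beta+s)^{-1}A(\beta+s)^{-1}ds$. It satisfies $\mathcal D_\beta(\beta)=I$ and $\mathcal D_\beta(i[h,\beta])=i[h,\log\beta]$.

Let $e$ be a cut edge with endpoint $x\in B$. Let $\beta>0$ act on $B$, extended by the identity elsewhere. Since $\mathcal E_x$ is an average of $N^2$ unitary conjugations, one of which is trivial, we have $\beta\le N^2\mathcal E_x\beta$. The operator $\mathcal E_x\beta$ acts trivially on both endpoints of $e$, so it commutes with $h_e$. Hence $h_e\beta h_e\le\gamma^2\mathcal E_x\beta$. Expanding $(h_e-i\gamma)\beta(h_e+i\gamma)\ge0$ now gives $-i[h_e,\beta]\le\gamma(\mathcal E_x\beta+\beta)$. We apply $\mathcal D_\beta$ and obtain
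\begin{equation}\label{eq:domination}
-i[h_e,\log\beta]-\gamma\,\mathcal D_\beta(\mathcal E_x\beta-\beta)\le2\gamma I .
\end{equation}
Positivity of $\mathcal D_\beta$ also gives $-\gamma\mathcal D_\beta(\mathcal E_x\beta-\beta)\le\gamma I$.

The product $\check\sigma_t=\bigotimes_B\check\sigma_t^B$ solves \eqref{eq:zakai} with the additional traceless drift
\[
\Delta\check\sigma_t=\sum_{e\ \mathrm{cut}}i[h_e,\check\sigma_t]+\gamma\sum_xn_x(\mathcal E_x\check\sigma_t-\check\sigma_t).
\]
We have $\log\check\sigma_t=\sum_B\log\check\sigma^B_t$, and $\mathcal D_{\check\sigma_t}(\mathcal E_x\check\sigma_t)=\mathcal D_{\check\sigma^B_t}(\mathcal E_x\check\sigma^B_t)$ for $x\in B$. Apply \eqref{eq:domination} at both endpoints of each cut edge, and the simpler bound to each of the $2dn/M$ edges leaving $\Lambda$. This yields
\begin{equation}\label{eq:mismatch}
-\mathcal D_{\check\sigma_t}(\Delta\check\sigma_t)\le 6d\gamma\,\frac n\ell\,I .
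\end{equation}

Suppose first that $\rho_0>0$. A positive invertible linear map preserves the interior of the positive cone, so $\check\rho_t$ and $\check\sigma_t$ remain positive definite. We apply It\^o's formula to
\[
\varphi(\alpha,\beta)=\Tr(\alpha\log\alpha-\alpha\log\beta-\alpha+\beta)\ge0 .
\]
The drift of $\varphi(\check\rho_t,\check\sigma_t)$ is the drift it would have if $\Delta=0$, plus $-\Tr(\check\rho_t\mathcal D_{\check\sigma_t}(\Delta\check\sigma_t))$.

The first of these terms is nonpositive. To see this, freeze the input, start two solutions of \eqref{eq:zakai} at $(\alpha,\beta)$, and stop them at a small time or when they leave a small neighborhood of $(\alpha,\beta)$. By optional stopping, the stopped flow is a channel with the record as classical output. Thus the expectation of $\varphi$ does not increase, and Dynkin's formula gives the claim.

By \eqref{eq:mismatch}, localization and Fatou's lemma,
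\[
\EQ\,\varphi(\check\rho_t,\check\sigma_t)\le D(\rho_0\|\check\sigma_0)+6d\gamma Tn/\ell .
\]
For singular $\rho_0$ the same inequality follows by approximation and Fatou's lemma, with $\check\sigma_0$ and the input kept fixed. Since $\varphi(\check\rho_t,\check\sigma_t)\ge\Tr(\check\rho_t)D(\rho_t\|\bigotimes_B\sigma_t^B)$, the left side dominates the sum in the statement. Finally, $\check\sigma_0^B\ge\rho_0^B/2$. Hence $D(\rho_0\|\check\sigma_0)$ exceeds $D(\rho_0\|\bigotimes_B\rho_0^B)$ by at most $\log2$ per block, and there are at most $2^dn/\ell$ blocks.
\end{proof}

This estimate does not say that local marginals are accurate. A single unknown bit, such as the sign of an order parameter, can affect every site of a block.

\section{Block filter approach for optimal feedback}\label{sec:main}
Let $\cO$ be the smallest linear subspace of $\cA$ that contains $I$ and is invariant under all the maps \eqref{eq:letters}. It is the controlled lattice version of the observable space in \cite{vH}. We make the following assumptions.

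\medskip
\textbf{A1}: $F$ and $F'$ belong to $\cO$.
\medskip

This is a condition on the cost, and the full state need not be observable. If $L_a$ is Hermitian and $\eta_a>0$, repeated use of the maps $\cM_{x,a}$ shows that $\cO$ contains every function of finitely many of the commuting operators $L_{a,x}$, $x\in\mathbb Z^d$.

\medskip
\textbf{A2}: $D(\rho_0\|\bigotimes_B\rho_0^B)\le C_0\,n/\ell$ for the partition into $\ell$-blocks, for every $\ell\le M$.
\medskip

Product states satisfy this area law with $C_0=0$. So does the Gibbs state at any inverse temperature $\beta<\infty$ of a nearest-neighbor Hamiltonian with interactions bounded by $g'$, with $C_0=2d\beta g'$. This follows, as in \cite{Wolf}, by comparing its free energy with that of the product of its block marginals.

\begin{theorem}\label{thm:main}
Fix a model, a horizon $T$, an integer $K\ge1$, a cost satisfying \textbf{A1}, and constants $C_0\ge0$ and $\varepsilon>0$. There exist integers $\ell_1\ge\dots\ge\ell_K$ and $M_0$ with the following property. For every $M\ge M_0$, every $\rho_0$ satisfying \textbf{A2} and every schedule $\mathbf t$, there is a $K$-round controller $u^{\mathbf t}$ of range $\ell_1$ such that
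\begin{itemize}
\item[(i)] $\cJ(u^{\mathbf t})\le\cJ(u)+\varepsilon$ for every controller $u$ with schedule $\mathbf t$;
\item[(ii)] its $k$-th decision is taken at a time in $[t_k,t_k+\varepsilon]$, separately in each $\ell_k$-block. The decision uses the states at time $t_k$ of the filters \eqref{eq:block} of sides $\ell_k,\dots,\ell_K$ contained in that block, a seed, and a bounded number of bits extracted from the records of the block after $t_k$.
\end{itemize}
In particular, the infimum of $\cJ$ over $K$-round controllers of range $\ell_1$ is at most $V_K+\varepsilon$.
\end{theorem}

Only the filters of complete blocks are used. They have at most $n\sum_k\ell_k^{-d}N^{2\ell_k^d}$ real coordinates in total. The rules for the $K$ decisions depend neither on $M$ nor on $\rho_0$, and the initial waveform is chosen block by block. The design therefore involves only systems of bounded size. It also determines the centralized optimum.

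\begin{corollary}\label{cor:limit}
Assume \textbf{A1}, and let $\rho_0=\varrho^{\otimes\Lambda}$ for a fixed one-site state $\varrho$. For fixed $T$ and $K$, the optimal cost $V_K$ converges as $M\to\infty$. For $M\ge M_0$ it lies within $2\varepsilon$ of the number \eqref{eq:value} below, which is defined on a single cube of size independent of $M$.
\end{corollary}

The proofs rely on three lemmas. The first is a Lieb--Robinson bound \cite{LR,Poulin} that allows records and block feedback. Distances between blocks are measured in their adjacency graph.

\begin{lemma}\label{lem:locality}
Let $R$ be a finite union of $\ell$-blocks under a feedback of range $\ell$. Let $X$ act on a union $S$ of blocks and depend only on their records and seeds. Let $\Gamma$ be a set of edges, each joining two distinct blocks at distance at least $r\ge0$ from $S$. Deleting the interactions on $\Gamma$ changes $\cT^R_{s,t}X$ by at most
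\[
8g(t-s)\,|\Gamma|\,\|X\|\,\frac{\big(16dg\ell^{d-1}(t-s)\big)^r}{r!}.
\]
\end{lemma}

The second lemma says that feedback preserves observability.

\begin{lemma}\label{lem:invariance}
Fix a feedback whose input vanishes outside a finite set $S$ and depends only on seeds and on the records in $S$. If $A\in\cO$, then $\dist(\cT^R_{s,t}A,\cO)\to0$ as $R\uparrow\mathbb Z^d$.
\end{lemma}

The third lemma says that an element of $\cO$ can be measured in an arbitrarily short time, with the interactions left on. The measurement may be very noisy.

\begin{lemma}\label{lem:probe}
Let $A\in\cO$ be Hermitian, and let $\zeta,\tau>0$. There exist a finite set $S$, an input on $[0,\tau]$ and a bounded real statistic $f$ such that
\[
\|\cT^R_{0,\tau}(fI)-A\|\le\zeta\qquad\text{for every finite }R\supset S .
\]
The input vanishes outside $S$ and depends only on a seed with finitely many values. The statistic depends on this seed and on finitely many increments of the records in $S$.
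\end{lemma}

We call such an experiment a \emph{probe} for $A$.

\section{Feedback design based on sparse probing}\label{sec:design}
Put $\zeta=\varepsilon/(30(K+1))$ and fix a schedule. All integers, finite sets, durations and moduli of continuity chosen below are independent of $M$, $\rho_0$ and the schedule. By \textbf{A2} and Proposition~\ref{prop:entropy}, with $C_1=C_0+2^d\log2+6d\gamma T$,
\begin{equation}\label{eq:area}
\sum_B\E\,D(\rho_t^B\|\sigma^B_t)\le C_1n/\ell .
\end{equation}
Let $\cV$ be the set of one-site waveforms $v:[0,T]\to[-1,1]^p$. We equip it with the distance
\[
\|v-v'\|_*=\max_{b}\max_{t\le T}\Big|\int_0^t(v_b-v'_b)\,ds\Big|.
\]
It is totally bounded by the Arzel\`a--Ascoli theorem.

\subsection{Construction of the rules}
Set $\ell_{K+1}=1$. For $k=K,\dots,0$ we construct a multiple $\ell_k$ of $\ell_{k+1}$ and a \emph{rule $k$}, which generates the input on $[t_k,t_{k+1})$. Rule $k$ applies zero input in incomplete $\ell_k$-blocks. For $k\ge1$ it will have the following form.

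\medskip
\textbf{(R)} The same rule acts separately in every complete $\ell_k$-block, using fresh seeds. It makes a bounded number of random choices from finite sets, and these determine the input. Given its earlier choices, the probabilities for each choice are of one of two kinds. Either they are functions of the record increments of the block after $t_k$, or they are uniformly continuous functions of the states at $t_k$ of the filters of sides $\ell_k,\dots,\ell_K$ in the block.
\medskip

Suppose that rules $k+1,\dots,K$ have been constructed.

\paragraph{Step 1: a local cost-to-go.}
Let $\mu$ denote the states at time $t_k$ of the filters of sides $\ell_{k+1},\dots,\ell_K$. Apply deterministic waveforms $v=(v_y)$, $v_y\in\cV$, on $[t_k,t_{k+1})$, and the rules $k+1,\dots,K$ afterwards. For fixed $(\mu,v)$ this is a feedback of range $\ell_{k+1}$. For a union $R$ of $\ell_{k+1}$-blocks, define
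\[
\Psi^R_x(\mu,v)=\int_{t_k}^T\cT^R_{t_k,t}F_x\,dt+\cT^R_{t_k,T}F'_x .
\]
This operator is Hermitian and has norm at most one. The expected cost of site $x$ after time $t_k$ is $\Tr(\rho_{t_k}\Psi_x^\Lambda(\mu,v))$.

Let $R_x$ be the union of the $\ell_{k+1}$-cubes within distance $r$ of those that meet the supports of $F_x$ and $F'_x$. Write $\Psi_x=\Psi_x^{R_x}$. The number of edges leaving $R_x$ is polynomial in $r$. By Lemma~\ref{lem:locality} we can therefore fix $r$ so that
\begin{equation}\label{eq:local}
\|\Psi_x^R(\mu,v)-\Psi_x(\mu,v)\|\le\zeta\qquad\text{whenever }R\supset R_x .
\end{equation}
The same bound holds for any later starting time in $[t_k,t_{k+1}]$. It also holds if the input outside $R_x$ is set to zero at all times. Making this last choice and letting $R\uparrow\mathbb Z^d$, we deduce from \textbf{A1} and Lemma~\ref{lem:invariance} that
\begin{equation}\label{eq:nearO}
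\dist(\Psi_x(\mu,v),\cO)\le\zeta .
\end{equation}

\paragraph{Step 2: finitely many waveforms.}
The operator $\Psi_x$ depends only on the components of $(\mu,v)$ in $R_x$. We claim that it is uniformly continuous in them.

Fix the sequence $\mathbf c$ of all later choices in $R_x$. The input is then deterministic, with flow $\Phi^{\mathbf c}$. If $\pi_{\mathbf c}$ is the product of the probabilities of these choices, then
\[
\Psi_x(\mu,v)=\sum_{\mathbf c}\EQ\Big[\pi_{\mathbf c}\Big(\int_{t_k}^T(\Phi^{\mathbf c}_{t,t_k})^*F_x\,dt+(\Phi^{\mathbf c}_{T,t_k})^*F'_x\Big)\Big].
\]
The number of terms is bounded. For two inputs $v,v'$, put $\theta_t=\int_{t_k}^{t\wedge t_{k+1}}(v-v')\,ds$. In the difference of the two linear equations, integration by parts turns each forcing term $\int\cK^*\Phi'\,d\theta$ into $\theta\,\cK^*\Phi'-\int\theta\,\cK^*d\Phi'$. Gr\"onwall's lemma then shows that the flows and the unnormalized filters are Lipschitz functions of $(\mu,v)$ with values in $L^2(\mathbb Q)$. The trace of an unnormalized filter is a stochastic exponential with bounded integrand, so its inverse is bounded in $L^2(\mathbb Q)$. Hence the normalized filters are Lipschitz with values in $L^1(\mathbb Q)$. By \textbf{(R)}, the bounded variable $\pi_{\mathbf c}$ is uniformly continuous with values in $L^2(\mathbb Q)$. This proves the claim, with a modulus that does not involve the schedule.

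We can thus choose a finite set $\cV_k\subset\cV$ such that rounding each $v_y$ to a nearest element of $\cV_k$ changes $\Psi_x$ by at most $\zeta$. We also choose $\tau=\tau_k\in(0,\zeta]$ so small that any modification of $v$ on $[t_k,t_k+\tau)$ changes $\Psi_x$ by at most $\zeta$, and that
\begin{equation}\label{eq:tau}
2\tau\|F\|\le\zeta,\qquad 8g\tau\cdot\#\{\text{edges leaving }R_x\}\le\zeta .
\end{equation}

\paragraph{Step 3: finitely many probes.}
All the sets $R_x-x$ lie in one fixed cube. The Hermitian operators on that cube with norm at most one and distance at most $\zeta$ from $\cO$ form a compact set. By \eqref{eq:nearO}, there are therefore Hermitian $A_1,\dots,A_q\in\cO$ such that every $\Psi_x(\mu,v)$ is within $2\zeta$ of the translate by $x$ of some $A_\nu$.

Choose a probe for each $A_\nu$, with duration $\tau$, accuracy $\zeta$ and statistic $f_\nu$. Fix $\kappa\ge1$ with $|f_\nu|\le\kappa$. Fix an integer $r_1$ such that $[-r_1,r_1]^d$ contains every $R_x-x$ and the sets $S$ of all these probes. For an integer $\ell$, put
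\[
m=\lceil\ell^{\,d-1/2}\rceil,\qquad w=\lceil\ell^{\,1/(4d)}\rceil .
\]
We take for $\ell=\ell_k$ a multiple of $\ell_{k+1}$ so large that $w>r_1$ and
\begin{gather}
2dw/\ell+m(4w+1)^d/\ell^d\le\zeta,\label{eq:size1}\\
16dgT(m+1)(2w+1)^{d-1}\frac{(16dgT)^{w-r_1}}{(w-r_1)!}\le\zeta,\label{eq:size2}\\
\kappa\big(8qC_1\ell^{d-1}/m\big)^{1/2}\le\zeta.\label{eq:size3}
\end{gather}
This is possible because each left side tends to zero as $\ell\to\infty$.

The \emph{cell} of $x$ is the set of sites $C_x=x+[-w,w]^d$. For a complete $\ell$-block $B$, let $B^\circ=\{x:C_x\subset B\}$. Let $A_{x,\nu}=\cT^{C_x}_{0,\tau}(f_\nu I)$, with the probe translated to $x$. Then $\|A_{x,\nu}\|\le\kappa$ and
\begin{equation}\label{eq:net}
\min_\nu\|\Psi_x(\mu,v)-A_{x,\nu}\|\le3\zeta .
\end{equation}

\paragraph{Step 4: the rule.}
For $k=0$, each complete block $B$ applies a minimizer over $v\in\cV_0^B$ of $\sum_{x\in B^\circ}\Tr(\rho_0\Psi_x(\mu,v))$. For $k\ge1$ and $t_{k+1}-t_k\le\tau$, the input is zero. In the remaining case, each complete block $B$ proceeds as follows.

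\begin{enumerate}
\item It draws $j$ uniformly from $\{0,\dots,m-1\}$, and $j$ independent uniform pairs $(x_i,\nu_i)$ from $B^\circ\times\{1,\dots,q\}$. We call these data the \emph{layout}. The $i$-th pair is \emph{retained} if its cell is disjoint from all the earlier cells. A site $x\in B^\circ$ is \emph{free} if $C_x$ is disjoint from $C_{x_1},\dots,C_{x_j}$.

\item During $[t_k,t_k+\tau)$ it runs probe $\nu_i$ at $x_i$ for each retained pair, with zero input elsewhere. It converts each statistic into a random bit $z_i=\pm1$ with mean $f_{\nu_i}/(2\kappa)$.

\item With $\sigma=\sigma^B_{t_k}$, it computes
\begin{equation}\label{eq:update}
E_z=\prod_{i\ \mathrm{retained}}\frac12\Big(I+\frac{z_iA_{x_i,\nu_i}}{2\kappa}\Big),\qquad
\sigma_z=\frac{E_z^{1/2}\sigma E_z^{1/2}}{\Tr(\sigma E_z)} .
\end{equation}

\item It draws $v\in\cV_k^B$ with probability
\begin{equation}\label{eq:gibbs}
\pi(v\mid z)\propto\exp\Big(-\frac{\log|\cV_k|}{\zeta}\sum_{x\ \mathrm{free}}\Tr\big(\sigma_z\Psi_x(\mu,v)\big)\Big),
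\end{equation}
and applies $v$ on $[t_k+\tau,t_{k+1})$.
\end{enumerate}

The factors of $E_z$ commute, so the update \eqref{eq:update} moves $\sigma$ within an exponential family of the type used in \cite{Gao,AMR}. Since $E_z\ge4^{-m}I$, it is Lipschitz in $\sigma$. Together with Step 2, this gives \textbf{(R)} and completes the induction.

Let $u^{\mathbf t}$ consist of the rules $0,\dots,K$, and choose $M_0\ge\max(\ell_0,d\ell_0/\zeta)$. The input of rule $0$ is deterministic, and the probe inputs depend only on seeds. Hence $u^{\mathbf t}$ has range $\ell_1$ and decision times $\min(t_k+\tau_k,t_{k+1})$, $1\le k\le K$. This proves part (ii) of Theorem~\ref{thm:main}.

\subsection{Comparison with a centralized controller}
The following lemma converts the entropy bound into local accuracy. For a state $\rho$ on $B$, define $\rho_z$ as in \eqref{eq:update}.

\begin{lemma}\label{lem:pinning}
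Let $\rho$ and $\sigma$ be states on $B$. Draw the layout, and then draw $z$ with probability $\Tr(\rho E_z)$. The mean of
\[
\sum_{x\ \mathrm{free}}\max_\nu\big|\Tr\big((\rho_z-\sigma_z)A_{x,\nu}\big)\big|
\]
is at most $|B|\,\kappa\,\big(8qD(\rho\|\sigma)/m\big)^{1/2}$.
\end{lemma}

\begin{proof}
Draw $m$ pairs and perform the measurements in \eqref{eq:update} for all the retained ones. The relative entropy between the laws of the outcomes under $\rho$ and under $\sigma$ is at most $D(\rho\|\sigma)$. Expand it by the chain rule.

Condition on the first $j$ pairs and on their outcomes $z$. The next pair $(x,\nu)$ is uniform, and it is retained exactly when $x$ is free. Its outcome then has mean $\Tr(\rho_zA_{x,\nu})/(2\kappa)$ under $\rho$, and similarly under $\sigma$. By Pinsker's inequality, the relative entropy of two laws on $\{\pm1\}$ is at least half the squared difference of their means. Averaging over $j$, we find that the mean of
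\[
\frac1{q|B^\circ|}\sum_{x\ \mathrm{free}}\sum_\nu\frac{|\Tr((\rho_z-\sigma_z)A_{x,\nu})|^2}{8\kappa^2}
\]
is at most $D(\rho\|\sigma)/m$. The Cauchy--Schwarz inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Let $u$ have schedule $\mathbf t$. Let $u^k$ follow $u$ before $t_k$ and the rules $k,\dots,K$ afterwards. All the block filters run from time zero with the input actually applied. Thus $u^{K+1}=u$ and $u^0=u^{\mathbf t}$, and it suffices to prove
\begin{equation}\label{eq:hybrid}
\cJ(u^k)\le\cJ(u^{k+1})+30\zeta,\qquad 0\le k\le K .
\end{equation}

The two controllers agree before $t_k$. Condition on the seed of $u$ and on the records up to $t_k$. This fixes $\rho=\rho_{t_k}$, all the filter states, and the waveforms $v^*$ that $u$ selects for $[t_k,t_{k+1})$. Let $\bar v$ be the rounding of $v^*$ to $\cV_k$.

Let $c_x$ and $c'_x$ be the conditional expected costs of site $x$ after $t_k$ under $u^k$ and $u^{k+1}$. Both lie in $[-1,1]$. For a complete $\ell_k$-block $B$ and $x\in B^\circ$, Steps 1 and 2 give
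\begin{equation}\label{eq:lower}
c'_x\ge\Tr(\rho\Psi_x(\mu,\bar v))-2\zeta .
\end{equation}
At most $\zeta n$ sites lie in incomplete blocks. By \eqref{eq:size1}, at most $\zeta n$ further sites lie outside the sets $B^\circ$ or fail to be free. All these sites together contribute at most $4\zeta$ to the difference of the costs.

If $k=0$, the choice of the minimizer, \eqref{eq:local} and \eqref{eq:lower} give $\sum_{x\in B^\circ}(c_x-c'_x)\le3\zeta|B|$. If $k\ge1$ and $t_{k+1}-t_k\le\tau$, then $\|\Psi_x(\mu,0)-\Psi_x(\mu,v^*)\|\le\zeta$, and \eqref{eq:local} gives the same bound. So \eqref{eq:hybrid} holds in these two cases.

In the remaining case, condition also on the layouts. We claim that for every free site $x$ of $B$,
\begin{equation}\label{eq:upper}
c_x\le\sum_{z,v}\pi(v\mid z)\Tr\big(\rho E_z\Psi_x(\mu,v)\big)+5\zeta .
\end{equation}
Let $\Psi'_x(\mu',v)$ be the cost-to-go of the isolated region $R_x$ from time $t_k+\tau$, where $\mu'$ denotes the filter states at that time. The input in $C_x$ vanishes during the probes. Hence the components of $\mu'$ in $R_x$ are functions of $\mu$ and of the records in $R_x$. By \eqref{eq:local} at time $t_k+\tau$,
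\[
c_x\le\Tr\big(\rho\,\cT^\Lambda_{t_k,t_k+\tau}X\big)+\tau\|F\|+\zeta,
\qquad X=\sum_v\pi(v\mid z)\Psi'_x(\mu',v),
\]
where $z$ now denotes the bits actually produced in $B$.

Given the seeds, the input during the probes is deterministic. Moreover, $X$ involves only the sites and records in the cubes of radius $r_1$ around $x$ and around the retained $x_i$. Delete all the edges that leave the corresponding cells. By Lemma~\ref{lem:locality} with one-site blocks and \eqref{eq:size2}, this changes $\cT^\Lambda_{t_k,t_k+\tau}X$ by at most $\zeta$. The cells are disjoint and now evolve separately, so the resulting operator is
\[
\sum_{z,v}\pi(v\mid z)\,E_z\,\cT^{C_x}_{t_k,t_k+\tau}\Psi'_x(\mu',v).
\]
By \eqref{eq:tau} and Lemma~\ref{lem:locality} with $r=0$, replacing $C_x$ by $R_x$ changes its expectation by at most $\zeta$. The operator $\cT^{R_x}_{t_k,t_k+\tau}\Psi'_x(\mu',v)$ is within $\tau\|F\|$ of $\Psi_x(\mu,v^0)$, where $v^0$ is $v$ set to zero on $[t_k,t_k+\tau)$. By Step 2, the latter is within $\zeta$ of $\Psi_x(\mu,v)$. The errors add up to $4\zeta+2\tau\|F\|\le5\zeta$, which proves \eqref{eq:upper}.

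Let $\rho_z$ be the update of $\rho^B$. For free $x$, the operators $\Psi_x$ and $E_z$ have disjoint supports, so
\[
\Tr(\rho E_z\Psi_x)=\Tr(\rho E_z)\Tr(\rho_z\Psi_x).
\]
Set
\[
\Xi_B=\sum_{x\ \mathrm{free}}\max_{v\in\cV_k^B}\big|\Tr\big((\rho_z-\sigma_z)\Psi_x(\mu,v)\big)\big|.
\]
The mean energy of a Gibbs distribution exceeds the minimum by at most the temperature times the logarithm of the number of states. For \eqref{eq:gibbs} this excess is at most $\zeta|B|$. Consequently,
\[
\sum_v\pi(v\mid z)\sum_{x\ \mathrm{free}}\Tr\big(\rho_z\Psi_x(\mu,v)\big)
\le\sum_{x\ \mathrm{free}}\Tr\big(\rho_z\Psi_x(\mu,\bar v)\big)+\zeta|B|+2\Xi_B .
\]
Average over $z$ with the weights $\Tr(\rho E_z)$. The waveform $\bar v$ does not depend on $z$, and $\sum_zE_z=I$. Thus \eqref{eq:lower} and \eqref{eq:upper} yield
\[
\sum_{x\ \mathrm{free}}(c_x-c'_x)\le8\zeta|B|+2\sum_z\Tr(\rho E_z)\,\Xi_B .
\]
By \eqref{eq:net} and Lemma~\ref{lem:pinning}, the mean of $\Xi_B$ over $z$ and the layout is at most
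\[
|B|\Big(6\zeta+\kappa\big(8qD(\rho^B\|\sigma^B_{t_k})/m\big)^{1/2}\Big).
\]
We finally average over the past and sum over the complete blocks. Jensen's inequality and \eqref{eq:area} give
\[
\sum_B\frac{|B|}n\,\E\,D(\rho^B_{t_k}\|\sigma^B_{t_k})^{1/2}\le\big(C_1\ell_k^{d-1}\big)^{1/2}.
\]
By \eqref{eq:size3}, the free sites contribute at most $8\zeta+2(6\zeta+\zeta)=22\zeta$. Adding the $4\zeta$ from the other sites proves \eqref{eq:hybrid}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:limit}]
All complete $\ell_0$-blocks now have the same initial data. For one such block $B$, and with the operators $\Psi_x$ of the stage $k=0$, put
\begin{equation}\label{eq:value}
e_*=\inf_{\mathbf t}e(\mathbf t),\qquad
e(\mathbf t)=\frac1{|B|}\min_{v\in\cV_0^B}\sum_{x\in B^\circ}\Tr\big(\varrho^{\otimes B}\Psi_x(\mu,v)\big).
\end{equation}
By \eqref{eq:local} and the count of sites in the preceding proof, $|\cJ(u^{\mathbf t})-e(\mathbf t)|\le4\zeta$. Theorem~\ref{thm:main} gives $V_K\le\inf_{\mathbf t}\cJ(u^{\mathbf t})\le V_K+\varepsilon$. Hence $|V_K-e_*|\le2\varepsilon$ for every $M\ge M_0$. As $\varepsilon$ is arbitrary, $V_K$ is a Cauchy sequence in $M$.
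\end{proof}

\section{Examples}\label{sec:examples}
\subsection{Lattices of angular momentum systems}
We place at each site the system studied in \cite{AMR,MvH}:
\begin{equation}\label{eq:spin}
N=2J+1\ge2,\qquad H_0=\omega J_z,\qquad H_1=J_y,\qquad L=J_z,\qquad\eta\in(0,1].
\end{equation}
The interactions need not commute with the measurements, so the QND structure is in general lost.

\begin{proposition}\label{prop:spin}
Consider \eqref{eq:spin} with any translation-invariant nearest-neighbor interaction.
\begin{itemize}
\item[(i)] For every $\omega$, the space $\cO$ contains all local operators that are diagonal in the joint eigenbasis of the measured spins.
\item[(ii)] For all but at most $N^{2d+2}$ values of $\omega$, one has $\cO=\cA$.
\end{itemize}
\end{proposition}

Thus Theorem~\ref{thm:main} always applies to the infidelity per site with respect to a chosen eigenstate of $J_z$, which is the target considered in \cite{AMR}. Outside a finite set of frequencies it applies to every cost \eqref{eq:cost}, for instance to the energy density of any translation-invariant finite-range Hamiltonian.

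\begin{proof}
Part (i) was observed after \textbf{A1}. For (ii), identify the one-site operators with $\mathbb C^N\otimes\mathbb C^N$. Since $J_z$ is symmetric and $J_y$ is antisymmetric, the maps $\cM$ and $\cK$ become nonzero multiples of $J_z\otimes I+I\otimes J_z$ and $J_y\otimes I+I\otimes J_y$. By the Clebsch--Gordan rule, the space splits into inequivalent irreducible subspaces $W_0,\dots,W_{2J}$, with orthogonal projections $P_j$. The unital algebra generated by $\cM$ and $\cK$ is therefore $\bigoplus_j\operatorname{End}(W_j)$. It follows that $\cO$ is invariant under each $P_j$ at each site. Moreover, if $\cO$ contains a nonzero element of a finite product $\bigotimes_{x\in S}W_{j_x}$, then it contains the whole product.

The commutator with $J_z$ becomes the self-adjoint operator $Q=J_z\otimes I-I\otimes J_z$. Join two labels $j\ne j'$ when $P_{j'}QP_j\ne0$. This graph is connected. Indeed, the sum of the $W_j$ over a component is invariant under $J_z\otimes I$, $I\otimes J_z$ and $J_y\otimes I+I\otimes J_y$. Taking commutators gives all the spin operators on each factor, so this sum is the whole space.

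Let $j$ and $j'$ be joined, and let $P^x_j$ denote $P_j$ at site $x$. In $P^x_{j'}\cL P^x_j$, all the terms of $\cL$ that do not involve $x$ cancel. Compress this map further by a projection $P^y_{j_y}$ at each of the $2d$ neighbors $y$ of $x$. The result is an affine function of $\omega$ with nonzero slope, so it vanishes for at most one $\omega$. There are at most $N^{2d+2}$ choices of labels, and we exclude the corresponding frequencies.

Let $S_0$ be finite, and let $S$ consist of $S_0$ and its neighbors. Projecting the identity shows that $\cO$ contains $\bigotimes_{x\in S}W_{j_x}$ whenever $P_{j_x}I\ne0$ for all $x\in S$. By the preceding paragraph, we may move the label at any site of $S_0$ along an edge of the graph and remain in $\cO$. We thus obtain all labels on $S_0$. Summing over them, and over the components of $I$ on $S\setminus S_0$, shows that $\cO$ contains every operator supported in $S_0$.
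\end{proof}

\subsection{An unobservable cost}
Without \textbf{A1}, distant records can improve the cost per site by a fixed amount. The example below adapts synchronization on the square lattice \cite{Abbe}; related mechanisms appear in \cite{RvH2,Zhu}.

\begin{proposition}\label{prop:counter}
There exist a model on $\mathbb Z^2$, a horizon, a terminal cost and product initial states such that $V_1\le-1/3$ for every $M$, whereas for every fixed $\ell$ the infimum of $\cJ$ over all controllers of range $\ell$ tends to $0$ as $M\to\infty$.
\end{proposition}

\begin{proof}
Each site carries a data qubit, with Pauli operators $\mathsf X_x,\mathsf Y_x,\mathsf Z_x$, and one auxiliary qubit for each of the two edges that leave it in a positive direction. For $e=\{x,y\}$, let $h_e=\frac12(I-\mathsf Z_x\mathsf Z_y)\mathsf Y_e$. The operators $\mathsf Z_e$ are monitored with efficiency one. We take $H_0=0$, the control Hamiltonian $\Omega\mathsf X_x$, and the cost $F=0$, $F'_x=-\mathsf Z_x$. The auxiliary qubits and the data qubits on the boundary of $\Lambda$ start in the state $\mathsf Z=1$. The other data qubits start maximally mixed.

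\emph{A centralized controller.} Apply zero input until time $t_1$. The data qubits then behave as constant classical signs $s_x$, and given these signs the records are independent. If $s_xs_y=1$, the record of $e$ is $2t$ plus a Wiener process. If $s_xs_y=-1$, the generator of the auxiliary qubit maps $\mathsf X_e-\mathsf Z_e$ to $2\mathsf Z_e$. The record is then a bounded term plus a martingale of variance $O(t)$. Comparing $Y_e(t_1)$ with $t_1$ thus estimates $s_xs_y$ with error probability at most $\delta$, where $\delta\to0$ as $t_1\to\infty$.

Choose signs $\hat s$, equal to $1$ on the boundary, that agree with as many of these estimates as possible. Suppose that $\hat s_x\ne s_x$. The outer contour of the component of $x$ in $\{\hat s\ne s\}$ is a dual circuit around $x$, and the parities of $\hat s$ and $s$ differ on every edge it crosses. Flipping $\hat s$ inside the circuit cannot improve the agreement, so at least half of the estimates on these edges are wrong. Hence $\hat s_x\ne s_x$ has probability at most $\sum_{j\ge4}j3^j(2\sqrt\delta)^j$, which is at most $1/4$ for large $t_1$.

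Set $T=t_1+\pi/(2\Omega)$, and apply $u_x=1$ on $[t_1,T]$ wherever $\hat s_x=-1$. By Lemma~\ref{lem:locality} with $r=0$, the interactions alter the final expectation of $\mathsf Z_x$ by $O(1/\Omega)$. The cost is therefore at most $-1/2+O(1/\Omega)$, and we fix $\Omega$ so that this is at most $-1/3$.

\emph{Controllers of range $\ell$.} By Lemma~\ref{lem:locality}, $\cT^\Lambda_{0,T}\mathsf Z_x$ is arbitrarily close to $\cT^R_{0,T}\mathsf Z_x$, where $R$ is a union of blocks around $x$ whose size depends neither on $M$ nor on the controller. Conjugation by $\prod_{y\in R}\mathsf X_y$ commutes with the flow on $R$, so it changes the sign of $\cT^R_{0,T}\mathsf Z_x$. If $R$ avoids the boundary of $\Lambda$, this conjugation preserves $\rho_0^R$, and the expectation is zero. The remaining sites form a vanishing fraction of $\Lambda$.
\end{proof}

Adding an arbitrarily weak measurement of $\mathsf Z_x$ at every site makes this cost observable, and Theorem~\ref{thm:main} then applies.

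\section{Conclusion}\label{sec:conclusion}
We have considered translation-invariant quantum lattices with an observable local cost, an area-law initial state, a finite horizon and a fixed number of feedback rounds. In this setting, filters of total dimension linear in the number of sites suffice to come within any prescribed accuracy of the optimal cost per site. This holds in every dimension and at every interaction strength, and it can fail for unobservable costs.

The block sizes are obtained by iterating a compactness argument once per round, and realistic bounds remain to be found. We also do not know whether they can be chosen independently of $K$, which would extend the result to continuous feedback without delay. Long-run average costs are not covered.

\appendix
\section{Locality under block feedback}
\begin{proof}[Proof of Lemma~\ref{lem:locality}]
For $s\le\theta\le t$, let $X_\theta=\EQ[\Phi^*_{t,\theta}X\mid\mathcal Y_\theta]$. The map $X\mapsto X_\theta$ is unital and completely positive, hence contractive. Use primes for the dynamics with the interactions on a set $\Gamma'$ deleted. Under $\mathbb Q$, the two flows have the same inputs and the same diffusion coefficients. Variation of constants gives
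\[
X_\theta-X'_\theta=\int_\theta^t\EQ\Big[(\Phi'_{\theta',\theta})^*\sum_{e\in\Gamma'}i[h_e,X_{\theta'}]\,\Big|\,\mathcal Y_\theta\Big]d\theta',
\]
and therefore
\begin{equation}\label{eq:duhamel}
\|X_\theta-X'_\theta\|\le\sum_{e\in\Gamma'}\int_\theta^t\|[h_e,X_{\theta'}]\|\,d\theta' .
\end{equation}

For a block $B$, let $\Pi_B$ take the normalized partial trace over $B$ and the $\mathbb Q$-average over its records and seed. The maps $\Pi_B$ are commuting contractions. Put $\delta_B(\theta)=\|X_\theta-\Pi_BX_\theta\|\le2\|X\|$. If $e$ joins $B$ and $B'$, then $h_e$ commutes with $\Pi_B\Pi_{B'}X_\theta$, so
\begin{equation}\label{eq:commutator}
\|[h_e,X_\theta]\|\le2g\big(\delta_B(\theta)+\delta_{B'}(\theta)\big).
\end{equation}

Let $B$ lie outside $S$, and let $\Gamma'$ consist of the at most $2d\ell^{d-1}$ edges leaving $B$. The primed flow is the tensor product of a flow on $B$ and a flow on its complement, and the two are independent under $\mathbb Q$. Hence $\Pi_BX'_\theta=X'_\theta$, and $\delta_B(\theta)\le2\|X_\theta-X'_\theta\|$. With $\lambda=16dg\ell^{d-1}$, the bounds \eqref{eq:duhamel} and \eqref{eq:commutator} give
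\[
\delta_B(\theta)\le\lambda\int_\theta^t\max_{\dist(B',B)\le1}\delta_{B'}(\theta')\,d\theta'.
\]
Iterating, we obtain $\delta_B(\theta)\le2\|X\|(\lambda(t-\theta))^r/r!$ when $B$ is at distance at least $r$ from $S$. The lemma follows from \eqref{eq:duhamel} and \eqref{eq:commutator} with $\Gamma'=\Gamma$.
\end{proof}

\section{Observable operators and probes}
We use a classical estimate for lattice generators; see \cite[Section 6.2]{BR}. Let $A$ be supported on $w\ge1$ sites. Each of the maps $\cL_R$, $\cK_{x,b}$ and $\cM_{x,a}$ sends $A$ to a sum of operators supported on at most $w+1$ sites, whose norms add up to at most a constant times $w\|A\|$. Let each of $\mathcal B_1,\dots,\mathcal B_j$ be $\cL_R$ plus a multiple, of modulus at most one, of a single $\cK_{x,b}$ or $\cM_{x,a}$. Since $w(w+1)\cdots(w+j-1)\le2^{w+j}j!$, there is a constant $C$, depending only on the model, such that
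\begin{equation}\label{eq:analytic}
\|\mathcal B_1\cdots\mathcal B_jA\|\le2^wC^jj!\,\|A\| .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:invariance}]
For $A\in\cA$ and $0\le\theta\le1/(2C)$, the Taylor series of $e^{\theta\cL_R}A$ converges uniformly in $R$ by \eqref{eq:analytic}. Each of its terms equals $\theta^j\cL^jA/j!$ once $R$ is large. Thus the contractions $e^{\theta\cL_R}$ converge strongly on the completion of $\cA$, uniformly for these $\theta$, to maps that preserve the closure $\overline{\cO}$. The semigroup property extends this to $\theta\in[0,T]$. Consequently, for $A\in\cO$, each kernel
\begin{equation}\label{eq:kernel}
e^{(\theta_1-s)\cL_R}\mathcal S_1e^{(\theta_2-\theta_1)\cL_R}\cdots\mathcal S_je^{(t-\theta_j)\cL_R}A,
\qquad\mathcal S_i\in\{\cK_{x,b},\cM_{x,a}:x\in S\},
\end{equation}
converges to an element of $\overline{\cO}$, uniformly in $s\le\theta_1\le\dots\le\theta_j\le t$.

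Averaging \eqref{eq:zakai} over the records outside $S$ removes their stochastic integrals. Let $\tilde\Phi$ be the resulting flow, and let $\psi$ be a linear functional of norm at most one that vanishes on $\cO$. Picard iteration expresses $\psi(\tilde\Phi_{t,s}^*A)$ as a series of iterated integrals with respect to $u_{x,b}\,d\theta$ and $dY_{x,a}$, $x\in S$. The integrands are the values of $\psi$ on the kernels \eqref{eq:kernel}.

By the It\^o isometry and the Cauchy--Schwarz inequality, an integral of order $j$ has $L^2(\mathbb Q)$ norm at most $((1+T)^jT^j/j!)^{1/2}$ times the supremum of its integrand. The number of integrals of order $j$ and their integrands are bounded exponentially in $j$, uniformly in $R$. Each integrand tends to zero as $R\uparrow\mathbb Z^d$, uniformly in $\psi$. By dominated convergence, $\sup_\psi|\psi(\cT^R_{s,t}A)|\to0$. By the Hahn--Banach theorem, this supremum is the distance to $\cO$.
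\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:probe}]
The maps \eqref{eq:letters} preserve Hermiticity. Hence $A$ is a real linear combination of words $\mathcal S_1\cdots\mathcal S_jI$ in these maps. By selecting a word at random and rescaling the statistic, it suffices to treat one word.

For small $\delta>0$, run $j$ consecutive segments, in the order of the letters. Each segment uses an independent uniform sign $\xi$ and produces a weight.
\begin{itemize}
\item For the letter $\cL$, wait for time $\delta$ if $\xi=1$ and for time zero otherwise. The weight is $2\xi$.
\item For $\cK_{x,b}$, apply $u_{x,b}=\xi$ for time $\delta$. The weight is $\xi$.
\item For $\cM_{x,a}$, wait for time $\delta$. The weight is the sine of the increment of $Y_{x,a}$.
\end{itemize}
All other inputs are zero. The $\mathbb Q$-mean of the weight times the dual flow of the segment is, respectively,
\begin{gather*}
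e^{\delta\cL_R}-\mathrm{id},\qquad
\tfrac12\big(e^{\delta(\cL_R+\cK_{x,b})}-e^{\delta(\cL_R-\cK_{x,b})}\big),\\
\tfrac1{2i}\,e^{-\delta/2}\big(e^{\delta(\cL_R+i\cM_{x,a})}-e^{\delta(\cL_R-i\cM_{x,a})}\big).
\end{gather*}
The last expression follows from It\^o's formula applied to $e^{\pm iY_{x,a}}\Phi$. Each of these maps vanishes at $\delta=0$, and its derivative there is the corresponding letter, with $\cL_R$ in place of $\cL$.

Apply the composition of the $j$ maps to $I$. By \eqref{eq:analytic}, the coefficient of $\delta^i$ in the result is at most $C_2^{\,i+1}$ in norm, with $C_2$ independent of $R$. Let $S$ contain the sites that appear in the word and all sites within distance $j$ of them. For $R\supset S$, the result is then
\[
\delta^j\mathcal S_1\cdots\mathcal S_jI+O(\delta^{j+1}),
\]
uniformly in $R$. Let $f$ be $\delta^{-j}$ times the product of the weights, and choose $\delta$ so small that $j\delta\le\tau$ and the error is at most $\zeta$. Waiting from the end of the last segment until time $\tau$ does not change $\cT^R_{0,\tau}(fI)$.
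\end{proof}

\end{document}
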